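# Confidence sets for coherent expectation-calibrated predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictions of related means should be coherent. For example, predicted components should add up to the predicted total. Calibrating each prediction separately destroys this property. We show that coherence and exact finite-sample calibration are compatible at a polynomial cost in sample size.

We consider exchangeable data with $k$ bounded responses that lie in a known convex set. From any base model, we derive a prediction whose mean squared error is larger by at most $O(k/n)$. It lies within expected distance $\widetilde O(k^2/(\sigma\sqrt n))$ of a prediction that belongs to the convex set and is exactly calibrated in every coordinate. Here $\sigma$ is the spread of the sample in its thinnest direction, and the logarithmic factor involves a condition number of the set. As with Venn–Abers predictors, the calibrated prediction depends on the unobserved response, and we give a distribution-free confidence set for it. For responses recorded with finite precision, both errors can be made $\widetilde O(k^{5/2}n^{-1/4})$ without any condition on the spread.

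Lower bounds show that a distribution-free calibrated prediction cannot approach the mean of a noisy response faster than $n^{-1/2}$, and that order $k$ observations can be necessary. Ordinary binning procedures cannot beat $n^{-1/d}$ in an example with $d$ components and their total. Our construction is randomized, and we do not know how to compute it in polynomial time.

## 1 Introduction

A prediction $Z$ for a real-valued response $Y$ is *expectation-calibrated*, or self-consistent (Tarpey and Flury, 1996), if $\mathbb E[Y\mid Z]=Z$. In insurance pricing, this property rules out systematic transfers between price cohorts (Wüthrich and Ziegel, 2024). No prediction computed from a finite sample has it under every distribution. Venn and Venn–Abers predictors (Vovk et al., 2004; Vovk and Petej, 2014) therefore target a prediction that may depend weakly on the unobserved response, and they report a small set that contains it.

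Gavrilopoulos and Ziegel (2026) develop this approach for means of real-valued responses. They show that a procedure is calibrated in-sample exactly when it averages the responses over the bins of a partition. Applied to $n$ calibration points together with the test point, such a procedure yields an exactly calibrated prediction. A conformal prediction set for the response then gives a confidence interval for that prediction. Related constructions exist for predictive distributions (Allen et al., 2025) and for general losses (van der Laan and Alaa, 2025).

Means are rarely predicted one at a time. An insurer prices several perils and their bundles, a grid operator predicts regional and national demand, and a classifier predicts one probability per class. In each case the response is a vector $Y\in\mathbb R^k$ that lies in a known convex set $K$, and so does its conditional mean. A prediction in $K$ is called *coherent*. A vector of prices outside $K$ exposes its issuer to a sure loss (de Finetti, 1974). We therefore ask for a prediction $Z$ of the test response $Y_{n+1}$ such that
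$$Z\in K\qquad\text{and}\qquad \mathbb E[Y_{n+1,j}\mid Z_j]=Z_j,\quad j=1,\dots,k.\tag{1}$$
The choice $Z=Y_{n+1}$ satisfies (1). The task is to find a solution that is close to an accurate prediction which does not use $Y_{n+1}$.

Binning offers two options. Separate bins for each coordinate give up coherence, and common bins suffer from the curse of dimensionality. In multiclass problems, Zadrozny and Elkan (2002) renormalize separately calibrated probabilities, which loses the guarantee, while Gupta and Ramdas (2022) keep their guarantee by omitting the normalization. For $d$ continuous components and their total, we prove that binning offers no third option. Coherence forces all coordinates to use the same bins, and the error can then be of order $n^{-1/d}$.

Our main result removes this obstacle by allowing an observation to be divided among bins. For bounded exchangeable responses, it produces a solution of (1) within expected distance $\widetilde O(k^2/(\sigma\sqrt n))$ of an observable prediction, whose excess risk over an arbitrary base model is $O(k/n)$. The spread $\sigma$ measures how well the responses fill out $K$. It affects the radius of the resulting confidence set, but not its validity. A second result dispenses with the spread for responses recorded with finite precision, at the slower rate $n^{-1/4}$. Neither result assumes monotonicity, smoothness, or a noise model.

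Three other lines of work are close to ours. Forecast reconciliation (Hyndman et al., 2011) restores coherence, and Principato et al. (2024) combine it with conformal prediction. Their guarantees concern coverage of the response. Noarov et al. (2023) construct coherent vector predictions with small bias on many prediction-dependent events, which gives approximate versions of (1). Finally, our error measure is a constrained vector version of the lower distance to calibration of Błasiok et al. (2023). For a single binary response, Qiao and Zheng (2024) achieve the rate $n^{-1/2}$ in that distance. Applying their result to each coordinate gives exactly calibrated coordinates that need not be coherent. To our knowledge, no earlier result approaches an exact solution of (1), while retaining the accuracy of a base model, at a polynomial rate whose exponent is independent of the dimension.

The proof borrows linear programming duality from Błasiok et al. (2023), defensive forecasting from Vovk et al. (2005), and sequential chaining from Cesa-Bianchi and Lugosi (1999). It isolates functions of one coordinate by directional derivatives, as in Diaconis and Shahshahani (1984). The main new step shows that a dual certificate against (1), after smoothing at scale $\gamma$, has metric entropy of order $1/\gamma$, up to factors polynomial in $k$, $1/\sigma$ and logarithmic terms.

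Section 2 states the main results, and Section 3 describes the method. Section 4 treats consistency, and Section 5 gives lower bounds. The longer proofs are in the appendices.

## 2 Coherent calibrated confidence sets

Let $K\subseteq[0,1]^k$ be compact and convex, let $\mathcal X$ be a standard Borel space, and put $N=n+1\ge2$. The pairs $(X_i,Y_i)\in\mathcal X\times K$, $i=1,\dots,N$, are exchangeable, and $Y_{n+1}$ is unobserved. We write $\mathbb P_n$ and $\mathbb P_{n+1}$ for the empirical distributions of the first $n$ pairs and of all $N$ pairs. The base model $f:\mathcal X\to K$ is fitted on independent data and treated as fixed.

Prediction error is measured by $\|v\|^2=\sum_j\nu_jv_j^2$, where the weights $\nu_j$ are positive and sum to at most one. Thus $\|v\|\le\|v\|_\infty$. The bracket $\langle\cdot,\cdot\rangle$ is the standard, unweighted inner product. The letter $C$ denotes universal constants that may change from line to line.

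### 2.1 Calibration and fractional binning

**Definition 2.1.** A *coherent prediction* is a $K$-valued measurable function of the $N$ data points and an independent random seed. It is *observable* if it does not use $Y_{n+1}$. It is *distribution-free calibrated* if (1) holds under every exchangeable law.

As for Venn predictors, the expectation in (1) averages over the calibration sample. Here it also averages over the seed.

**Definition 2.2.** A *fractional binning* of $y_1,\dots,y_N\in K$ is a family of probability measures $\pi_1,\dots,\pi_N$ on $K$ such that
$$\sum_{i=1}^N\int g(z_j)(y_{ij}-z_j)\,\pi_i(dz)=0\tag{2}$$
for every $j$ and every bounded measurable $g$.

If all $\pi_i$ are point masses, (2) is in-sample calibration of each coordinate in the sense of Gavrilopoulos and Ziegel (2026). Vovk and Petej (2014), in the remark after their Theorem 2, already give a binary example of a calibrated prediction that does not come from a partition.

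### 2.2 Constraints and spread

We call $K$ *standardized* if each coordinate ranges over all of $[0,1]$ on $K$ and no coordinate is an affine function of a single other coordinate. Any $K$ with more than one point can be standardized by deleting redundant coordinates and rescaling the rest. This does not affect (1). Relations among three or more coordinates are unrestricted.

Let $V=K-K$, and let $w(v)=\max_{u\in V}\langle v,u\rangle$ be the width of $K$ in direction $v$. The function $w$ is a seminorm. For standardized $K$ it satisfies $w(e_j)=1$ for every coordinate vector $e_j$, and the number
$$\theta=\min_{j\ne l}\ \max\{u_j:u\in V,\ u_l=0\}$$
is positive. We set $\theta=1$ if $k=1$. This number enters the bounds only through
$$\Lambda=\log(3kN/\theta).$$
The *spread* of a distribution $P$ relative to $K$ is
$$\sigma(P)=\inf_{w(v)=1}\ \inf_{c\in\mathbb R}\ \mathbb E_P\big|\langle v,Y\rangle-c\big|\ \in[0,1/2].$$
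By compactness, it is positive exactly when the support of $Y$ affinely spans $K$.

**Example 2.1 (Aggregates).** Let the coordinates of $Y$ be the averages of a vector $U\in[0,1]^d$ over $k$ distinct nonempty index sets, and let $K$ be the image of the cube. Then $\theta\ge1/d$. If the covariance matrix of $U$ has smallest eigenvalue $\lambda$, then $\sigma(P)\ge\lambda/d$. Indeed, for $c$ in the range of $\langle a,\cdot\rangle$ on the cube,
$$\mathbb E|\langle a,U\rangle-c|\ge\frac{\mathbb E(\langle a,U\rangle-c)^2}{\|a\|_1}\ge\frac{\lambda}{d}\|a\|_1.$$

**Example 2.2 (Classes).** Let $Y$ be the indicator vector of one of $k\ge3$ classes, and let $K$ be the probability simplex. Then (1) is exact class-wise calibration with probabilities that sum to one. Here $\theta=1$, and $\sigma(P)$ is at least the smallest class probability.

**Example 2.3 (Contracts).** Let $Y$ list the bounded payoffs of $k$ contracts on a common risk, and let $K$ be the closed convex hull of the possible payoff vectors. Then (1) asks for premiums that are individually calibrated and jointly admit no sure loss.

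### 2.3 Main results

**Theorem 2.1.** *Let $K$ be standardized, and put $\varepsilon_n=C_0k^2\Lambda^{5/2}/\sqrt N$, where $C_0$ is a sufficiently large universal constant. Let $\widehat Z$ be the observable coherent prediction of Algorithm 1. There is a distribution-free calibrated coherent prediction $Z$ such that the following statements hold under every exchangeable law.*

*(a) The excess risk satisfies*
$$\mathbb E\|Y_{n+1}-\widehat Z\|^2-\mathbb E\|Y_{n+1}-f(X_{n+1})\|^2\le\frac{2k+3}{N}.$$

*(b) Almost surely,*
$$\mathbb E\big[\|Z-\widehat Z\|_\infty\,\big|\,\mathbb P_{n+1}\big]\le\frac{\varepsilon_n}{\sigma(\mathbb P_{n+1})}.$$

*(c) For $\alpha\in(0,1)$, the observable set*
$$\mathcal C_{n+1,\alpha}=\Big\{z\in K:\ \|z-\widehat Z\|_\infty\le\frac{2\varepsilon_n}{\alpha\,\sigma(\mathbb P_n)}\Big\}$$
*contains $Z$ with probability at least $1-\alpha$, conditionally on $\mathbb P_{n+1}$.*

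Division by zero is read as infinity. The algorithm does not need to know the spread. The bounds are uninformative when the responses concentrate near a hyperplane of the affine hull of $K$. The next theorem covers that case for counts, class labels, and all other responses recorded with finite precision.

**Theorem 2.2.** *Let $K\subseteq[0,1]^k$ be compact and convex, and suppose that the responses lie in $K\cap\{0,1/q,\dots,1\}^k$ for a known integer $q\ge1$. There are coherent predictions $\widehat Z$ and $Z$, the first of them observable, with the following properties under every exchangeable law of such data. The prediction $Z$ satisfies (1), and both $\mathbb E\|Z-\widehat Z\|_\infty$ and the excess risk of $\widehat Z$ over $f$ are at most*
$$\varepsilon_n'=C\,k^{5/2}\log^2(3kqN)\,N^{-1/4}.$$
*In particular, the $\|\cdot\|_\infty$-ball of radius $\varepsilon_n'/\alpha$ around $\widehat Z$ contains $Z$ with probability at least $1-\alpha$.*

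The required sample size is thus polynomial in the number of responses, the number of recorded digits, and the inverse accuracy. The two theorems are proved in Appendices B and C.

## 3 Methodology

We process the sample in random order and treat the test point as one round of a sequential prediction problem. Throughout this section, $K$ is standardized and $K'\subseteq K$ is nonempty, compact and convex.

### 3.1 Prediction via defensive forecasting

A *bet* is a measurable map $b:\mathcal X\times K'\to\mathbb R^k$ that is continuous in its second argument and satisfies $w(b)\le1/2$. Subsection 3.2 specifies a finite family of bets with positive weights $\omega_b$ of total at most one.

> **Algorithm 1 (Coherent recalibration).**
>
> **Input:** calibration sample, test covariate $X_{n+1}$, base model $f$, set $K$.
>
> 1. Let $K'$ be the intersection of $K$ with the smallest axis-parallel box containing $Y_1,\dots,Y_n$. Give each bet the capital $\kappa_b=\omega_b$.
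> 2. Arrange the $N$ points in uniformly random order as $(x_1,y_1),\dots,(x_N,y_N)$.
> 3. In round $i=1,2,\dots$, put $F(p)=\sum_b\kappa_b\,b(x_i,p)$. Choose $p_i\in K'$ such that $\langle F(p_i),y-p_i\rangle\le0$ for all $y\in K'$.
> 4. If point $i$ is the test point, stop. Otherwise, multiply each $\kappa_b$ by $1+\langle b(x_i,p_i),y_i-p_i\rangle$ and continue with the next round.
>
> **Output:** $\widehat Z=p_i$.

In Step 3 one can take a fixed point of the map that sends $p$ to the Euclidean projection of $p+F(p)$ onto $K'$. Such a point exists by Brouwer's theorem. Here and below, fixed points and minimizers over compact sets are chosen by a fixed measurable selection.

For the analysis, a *complete run* on a sequence with responses in $K'$ performs the prediction and the capital update in all $N$ rounds.

**Lemma 3.1.** *In a complete run, every bet $b$ satisfies*
$$\sum_{i=1}^N(t_i-t_i^2)\le\log(1/\omega_b),\qquad\text{where } t_i=\langle b(x_i,p_i),y_i-p_i\rangle.$$

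*Proof.* All capitals stay positive, and Step 3 ensures that their sum never increases. Hence $\omega_b\prod_i(1+t_i)\le1$. Now use $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. ∎

### 3.2 Choice of the bets

The first bet has weight $1/2$ and coordinates $\nu_j(f_j(x)-p_j)/2$. For this bet, the Cauchy–Schwarz inequality gives $t_i^2\le\|f(x_i)-p_i\|^2/4$. Therefore
$$\sum_{i=1}^N\big(\|y_i-p_i\|^2-\|y_i-f(x_i)\|^2\big)\le4\sum_{i=1}^N(t_i-t_i^2)\le4\log2<3.\tag{3}$$

The remaining bets depend only on $p$. They are indexed by a guess $s$ for the spread and a scale $\gamma_\ell=2^{-\ell}$. Call $s\in\{1/2,1/4,\dots\}$ *admissible* if
$$\eta:=\frac{k^2\Lambda^{3/2}}{s\sqrt N}\le\frac12.$$
For such $s$, define $L$ by $\gamma_L\le\eta<2\gamma_L$. Both $s$ and $\gamma_L$ are at least $N^{-1/2}$, so $L$ and the number of admissible values are at most $\Lambda$. Set
$$B=\lceil5k\Lambda\rceil,\qquad \rho_\ell=s\gamma_\ell/2,\qquad M=12/s,\qquad R=2LM.$$

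Distances between maps on $K'$ are measured by the seminorm $\overline w(H)=\sup_{p\in K'}w(H(p))$. For $1\le\ell\le L$, divide $[0,1]$ into $\lceil8k/\rho_\ell\rceil$ equal intervals. Let $\mathcal L_\ell$ be the space of maps whose $j$th coordinate depends only on $p_j$ and is a polynomial of degree less than $B$ on each interval. Its dimension is at most $Ck^3\Lambda/(s\gamma_\ell)$. Define
$$\mathcal F_\ell=\Big\{H:K'\to\mathbb R^k\text{ continuous}:\ \overline w(H)<e^{8k\Lambda},\ \inf_{G\in\mathcal L_\ell}\overline w(H-G)<\gamma_\ell/8\Big\}.$$

Go through a fixed dense sequence of continuous maps on $K$. Retain each map whose restriction lies in $\mathcal F_\ell$ and is farther than $\gamma_\ell/2$ from those already retained. Call the resulting set $\mathcal N_\ell$. Its members have approximants in $\mathcal L_\ell$ that are $\gamma_\ell/4$-separated and lie in a ball of radius $e^{8k\Lambda}+1$. A volume comparison gives
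$$\log|\mathcal N_\ell|\le\dim(\mathcal L_\ell)\log\Big(1+\frac{8(e^{8k\Lambda}+1)}{\gamma_\ell}\Big)\le\frac{Ck^4\Lambda^2}{s\gamma_\ell}.\tag{4}$$
Since $\mathcal F_\ell$ is open, each of its members is within $\gamma_\ell/2$ of $\mathcal N_\ell$.

Given $H_1\in\mathcal N_1,H_2\in\mathcal N_2,\dots$, define continuous maps recursively by
$$g_0=0,\qquad g_\ell=(1-\beta_\ell)g_{\ell-1}+\beta_\ell H_\ell,\qquad \beta_\ell(p)=\frac{M}{\max\{M,w(H_\ell(p))\}}.\tag{5}$$
Then $\overline w(g_\ell)\le\ell M$, so $\overline w(g_\ell-g_{\ell-1})\le R$. For every admissible $s$, every $\ell\le L$ and every choice of $H_1,\dots,H_\ell$, include the bet
$$b=\frac{\gamma_L}{8R\gamma_\ell}(g_\ell-g_{\ell-1})\qquad\text{with weight}\qquad\omega_b=\frac1{2\Lambda^2|\mathcal N_1|\cdots|\mathcal N_\ell|}.\tag{6}$$
These weights sum to at most $1/2$. By (4),
$$\log(1/\omega_b)\le\Gamma/\gamma_\ell,\qquad\text{where }\Gamma=Ck^4\Lambda^2/s.\tag{7}$$

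### 3.3 From bets to exact calibration

The following deterministic statement is the core of the paper. It is proved in Appendix A.

**Proposition 3.2.** *Let $(x_i,y_i)_{i\le N}$ be any sequence in $\mathcal X\times K$, and let $\sigma$ be the spread of its empirical distribution. Let $K'$ be the intersection of $K$ with the smallest axis-parallel box containing $y_1,\dots,y_N$. If $p_1,\dots,p_N$ are the predictions of a complete run, there is a fractional binning with*
$$\frac1N\sum_{i=1}^N\int\|z-p_i\|_\infty\,\pi_i(dz)\le\frac{Ck^2\Lambda^{5/2}}{\sigma\sqrt N}.$$

This fractional binning defines the target $Z$. It does not have to be computed in order to report $\widehat Z$ or the confidence set.

## 4 Consistency of coherent recalibration

For iid data, write $\mu(x)=\mathbb E[Y\mid X=x]$. Every observable prediction satisfies
$$\mathbb E\|Y_{n+1}-\widehat Z\|^2=\mathbb E\|Y_{n+1}-\mu(X_{n+1})\|^2+\mathbb E\|\widehat Z-\mu(X_{n+1})\|^2.\tag{8}$$
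The calibrated prediction therefore inherits the convergence rate of the base model, down to $n^{-1/2}$ up to logarithms.

**Corollary 4.1.** *In Theorem 2.1, suppose that the data are iid from $P$ and that $\sigma(P)>0$. Then*
$$\mathbb E\|Z-\mu(X_{n+1})\|\le\big(\mathbb E\|f(X)-\mu(X)\|^2\big)^{1/2}+\frac{Ck^2\Lambda^{5/2}}{\sigma(P)\sqrt N}.$$

The proof is in Appendix B.

## 5 Lower bounds

In this section the data are iid and $\nu_j=1/k$. We bound
$$\mathrm{err}(Z)=\mathbb E\|Z-\mu(X_{n+1})\|$$
from below. When $f=\mu$, identity (8) shows that $\mathrm{err}(Z)$ is at most $\mathbb E\|Z-\widehat Z\|_\infty$ plus the square root of the excess risk of $\widehat Z$. The bounds therefore limit this sum for every observable $\widehat Z$.

An *ordinary binning procedure* is a possibly random map $G$, independent of the data, whose fitted values $G(\mathbb P_{n+1},X_i)$ lie in $K$ and satisfy (2) as point masses for each realization. These are the procedures of Gavrilopoulos and Ziegel (2026), required to be coherent. The bins may depend on all responses and may differ between coordinates.

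**Theorem 5.1.** *Let $d\ge2$, and let $X$ and $U$ be independent and uniform on $[0,1]^d$. Let $Y$ consist of the $d$ coordinates of $(X+U)/2$ and their average, with $K$ as in Example 2.1. Every ordinary binning procedure almost surely uses the same bins in all coordinates, and*
$$\mathrm{err}\big(G(\mathbb P_{n+1},X_{n+1})\big)\ge\frac{N^{-1/d}}{100}.$$

In this example $\sigma(P)\ge1/(24d)$. With $f=\mu$, Corollary 4.1 gives the error $\widetilde O(d^3/\sqrt n)$. Dividing observations among bins thus reduces the required sample size from exponential to polynomial in $d$.

The next result applies to all distribution-free calibrated predictions. It shows that the exponent in Corollary 4.1 is optimal, and that the dependence on $k$ in Theorem 2.2 cannot be logarithmic.

**Theorem 5.2.** *For each $n$, let $Z$ be a distribution-free calibrated coherent prediction.*

*(a) For every $P$ with $P(Y\ne\mu(X))>0$, we have $\liminf_{n\to\infty}\sqrt n\,\mathrm{err}(Z)>0$.*

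*(b) For every power of two $k\ge4$, there are a set $K$ and a law with responses in $\{0,\frac13,\frac23,1\}^k$ for which $\mathrm{err}(Z)\ge1/60$ whenever $n\le k/4$. This remains true if calibration is only required under exchangeable laws with responses on that grid.*

Both theorems are proved in Appendix D.

## 6 Discussion

For bounded responses with sufficient spread or finite precision, exact calibration can be combined with an arbitrary convex coherence constraint at polynomial statistical cost. The curse of dimensionality in Theorem 5.1 comes from assigning each observation to a single bin.

Three questions remain open. First, the family of bets is exponentially large, and an efficient method with comparable guarantees is needed for practical use. Second, we do not know the optimal powers of $k$ and $1/\sigma$, or whether the rate $n^{-1/2}$ holds in the setting of Theorem 2.2. Third, our radii are proportional to $1/\alpha$, whereas Venn predictors for bounded responses provide sure coverage.

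## A Proof of Proposition 3.2

The choice $\pi_i=\delta_{y_i}$ is a fractional binning of cost at most one. We may therefore assume that $\sigma>0$ and that the power of two $s$ with $s\le\sigma<2s$ is admissible. We use the parameters of Subsection 3.2 for this $s$.

Write $r_i=y_i-p_i\in V$. Let $\bar y$ be the sample mean, and let $T\subseteq K'$ be the convex hull of $y_1,\dots,y_N$.

### A.1 Duality

Let $\mathcal H$ be the vector space of maps $h(z)=(h_1(z_1),\dots,h_k(z_k))$ with polynomial coordinates. For probability measures $\pi_1,\dots,\pi_N$ on $K$, put
$$\Phi(\pi,h)=\frac1N\sum_i\int\big(\|z-p_i\|_\infty+\langle h(z),y_i-z\rangle\big)\,\pi_i(dz).$$
Polynomials determine finite signed measures on $[0,1]$. Hence $\sup_h\Phi(\pi,h)$ equals the cost in the proposition if $\pi$ is a fractional binning, and is infinite otherwise.

The function $\Phi$ is continuous and affine in each argument, and $\pi$ ranges over a weakly compact convex set. By the minimax theorem (Sion, 1958), the minimum over $\pi$ and the supremum over $h$ can be interchanged. The smallest cost is thus attained and equals
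$$\sup_{h\in\mathcal H}\frac1N\sum_i\phi_i,\qquad\text{where }\ \phi_i=\min_{z\in K}\big(\|z-p_i\|_\infty+\langle h(z),y_i-z\rangle\big).$$
Fix $h$ with $\sum_i\phi_i\ge0$. It suffices to show that $N^{-1}\sum_i\phi_i\le C\Lambda\eta$.

### A.2 Bounds on the dual variable

**Lemma A.1.** *For every $z\in K$,*
$$\langle h(z),z-a\rangle\le N\quad\text{if }a\in T,\qquad\qquad\langle h(z),z-a\rangle\le2\quad\text{if }a\in\bar y+sV.$$
*Moreover, $\bar y+sV\subseteq T$.*

*Proof.* Taking $z=y_i$ shows that $\phi_i\le1$. The numbers $1-\phi_i$ are therefore nonnegative, with sum at most $N$. For arbitrary $z\in K$, the definition of $\phi_i$ gives $\langle h(z),z-y_i\rangle\le1-\phi_i$. Consequently, every probability vector $\lambda$ satisfies
$$\Big\langle h(z),\,z-\sum_i\lambda_iy_i\Big\rangle\le N\max_i\lambda_i.\tag{9}$$
This proves the first inequality.

Consider the compact convex set of vectors $N^{-1}\sum_it_iy_i$ with $|t_i|\le1$ and $\sum_it_i=0$. By linear programming duality, its support function at $v$ is
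$$\min_c\frac1N\sum_i|\langle v,y_i\rangle-c|\ \ge\ s\,w(v).$$
The set therefore contains $sV$. It follows that every point of $\bar y+sV$ is a convex combination of the $y_i$ with weights $(1+t_i)/N\le2/N$. Now apply (9). ∎

Fix $\ell\in\{1,\dots,L\}$, and abbreviate $\gamma=\gamma_\ell\le1/2$ and $\rho=\rho_\ell=s\gamma/2$. Define
$$z(p,\xi)=(1-\gamma)(p+\xi)+\gamma\bar y.$$

**Lemma A.2.** *Let $\xi\in\rho V$. For every $i$, the point $z=z(p_i,\xi)$ satisfies*
$$\phi_i\le5\gamma+\langle h(z),r_i\rangle-\rho\,w(h(z)).\tag{10}$$
*For every $p\in T$,*
$$w\big(h(z(p,\xi))\big)\le N/\rho.\tag{11}$$

*Proof.* For $p\in K$, write $z=z(p,\xi)=(1-\gamma)p+\gamma a$, where
$$a=\bar y+\frac{1-\gamma}{\gamma}\,\xi\ \in\ \bar y+\frac s2V.$$
Thus $z\in K$ and $\|z-p\|_\infty\le\gamma$. For each $u\in V$, the point $a-su/2$ lies in $\bar y+sV$. Applying Lemma A.1 and maximizing over $u$ gives
$$\langle h(z),z-a\rangle\le2-\frac s2\,w(h(z)).$$
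We have $p-z=\frac{\gamma}{1-\gamma}(z-a)$ and $\gamma\le\frac\gamma{1-\gamma}\le2\gamma$. Hence
$$\langle h(z),p-z\rangle\le4\gamma-\rho\,w(h(z)).$$
Taking $p=p_i$ and inserting $z$ into the definition of $\phi_i$ proves (10).

If $p\in T$, then $z-\rho u=(1-\gamma)p+\gamma(a-su/2)$ lies in $T$. Lemma A.1 gives $\rho\langle h(z),u\rangle\le N$ for all $u\in V$, which is (11). ∎

### A.3 Smoothing

In high dimension, the predictions $p_i$ may lie far outside $T$. The next lemma uses the coordinatewise form of $h$ to extend the control given by (11) to all of $K'$.

**Lemma A.3.** *There is $H_\ell\in\mathcal N_\ell$ such that, for every $i$,*
$$\phi_i\le6\gamma_\ell+\langle H_\ell(p_i),r_i\rangle-\rho_\ell\,w(H_\ell(p_i)).\tag{12}$$

*Proof.* For each coordinate $j$, choose vectors $v_{j,1},\dots,v_{j,B}\in V$ as follows. The first $k-1$ vectors correspond to the indices $l\ne j$. The vector for $l$ has $l$th coordinate zero and $j$th coordinate $\theta$. The remaining vectors have $j$th coordinate one.

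Let $U_{j,m}$ be independent and uniform on $[-1,1]$, and set
$$\delta=\frac\rho{kB},\qquad\xi=\delta\sum_{j=1}^k\sum_{m=1}^BU_{j,m}v_{j,m},\qquad H(p)=\mathbb E\,h(z(p,\xi)).$$
Since $V$ is symmetric and convex, $\xi\in\rho V$. The $j$th coordinate of $H$ is a polynomial $F_j$ in $p_j$ alone. Averaging (10) and using the convexity of $w$ gives
$$\phi_i\le5\gamma+\langle H(p_i),r_i\rangle-\rho\,w(H(p_i)).$$
Replacing $H$ by a map within distance $\gamma/2$ changes the right-hand side by at most $\gamma$. It therefore suffices to prove that $H\in\mathcal F_\ell$.

*Step 1: derivatives.* For a smooth map $G$ and $U$ uniform on $[-1,1]$,
$$\partial_v\,\mathbb E\,G(p+\delta Uv)=\frac{G(p+\delta v)-G(p-\delta v)}{2\delta}.$$
For $m\le B$, the derivative $\partial_{v_{j,1}}\cdots\partial_{v_{j,m}}H(p)$ is thus $\delta^{-m}$ times an average of vectors $\pm h(z(p,\xi'))$ with $\xi'\in\rho V$. By (11), its seminorm $w$ is at most $\delta^{-m}N/\rho$ when $p\in T$.

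If $m\ge k-1$, every coordinate $l\ne j$ of this derivative vanishes, and the derivative equals $\theta^{k-1}F_j^{(m)}(p_j)e_j$. As $p$ ranges over $T$, its $j$th coordinate ranges over $I_j=[\min_iy_{ij},\max_iy_{ij}]$. Hence
$$\sup_{I_j}|F_j^{(m)}|\le A\delta^{-m}\quad\text{for }k-1\le m\le B,\qquad\text{where }A=N\theta^{1-k}/\rho.\tag{13}$$
Since $\rho\ge1/(2N)$, we have $A<e^{3k\Lambda}$.

*Step 2: approximation.* Each interval used to define $\mathcal L_\ell$ has length at most $\rho/(8k)$. On its intersection with $I_j$, approximate $F_j$ by a Taylor polynomial of degree $B-1$. By (13) and $B!\ge(B/e)^B$, the error is at most
$$\frac A{B!}\Big(\frac{\rho}{8k\delta}\Big)^B\le A\Big(\frac e8\Big)^B<Ae^{-B}<e^{-2\Lambda}\le\frac\gamma{8k}.$$
Every $p\in K'$ has $p_j\in I_j$ for all $j$, and $w(v)\le\|v\|_1$. Thus $H$ is at distance less than $\gamma/8$ from $\mathcal L_\ell$.

*Step 3: size.* Let $Q_j$ be a Taylor polynomial of $F_j$ of degree $k-2$ at a point of $I_j$, with $Q_j=0$ if $k=1$. Put $Q(p)=(Q_j(p_j))_{j\le k}$. By (13),
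$$\overline w(H-Q)\le kA\delta^{1-k}.$$
By (11), $w(H)\le A$ on $T$. Therefore $w(Q)\le2kA\delta^{1-k}$ on $T$.

Let $p\in K$ and $u\in V$. The function $t\mapsto\langle Q(\bar y+t(p-\bar y)),u\rangle$ is a polynomial of degree at most $k$. Since $\bar y+sV\subseteq T$, its absolute value is at most $2kA\delta^{1-k}$ on $[-s,s]$. By the extremal property of Chebyshev polynomials, a polynomial of degree at most $k$ that is bounded by one on $[-s,s]$ is bounded by $(2/s)^k$ at $t=1$. Consequently,
$$\overline w(H)\le3kA\Big(\frac2{s\delta}\Big)^k<e^{8k\Lambda}.$$
The last step uses $3k\le e^\Lambda$ and $2/(s\delta)\le4kBN^2\le e^{4\Lambda}$. Hence $H\in\mathcal F_\ell$. ∎

### A.4 Chaining

Form $g_0,\dots,g_L$ by (5) from the maps in Lemma A.3, and put $\psi_i^\ell=\langle g_\ell(p_i),r_i\rangle$. We claim that
$$\phi_i\le\psi_i^\ell+6\gamma_\ell,\qquad\ell=0,\dots,L.\tag{14}$$
For $\ell=0$, this follows from $\phi_i\le1$. Let $\ell\ge1$. If $\beta_\ell(p_i)=1$, the claim follows from (12). Otherwise, average (12) and the induction hypothesis with weights $\beta_\ell(p_i)$ and $1-\beta_\ell(p_i)$. In this case $\beta_\ell(p_i)\,w(H_\ell(p_i))=M$, so
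$$\phi_i\le\psi_i^\ell+12\gamma_\ell-\rho_\ell M=\psi_i^\ell+6\gamma_\ell.$$

Let $S_\ell=N^{-1}\sum_i\psi_i^\ell$ and $S^*=\max_{0\le\ell\le L}S_\ell$. Since $S_0=0$, we have $S^*\ge0$. Fix $\ell\ge1$, and put $d_i=\psi_i^\ell-\psi_i^{\ell-1}$, so that $|d_i|\le R$. Applying (14) at two consecutive scales gives
$$\phi_i\le\min\{\psi_i^\ell,\psi_i^{\ell-1}\}+12\gamma_\ell=\frac{\psi_i^\ell+\psi_i^{\ell-1}-|d_i|}2+12\gamma_\ell.$$
Because $\sum_i\phi_i\ge0$, it follows that
$$\frac1N\sum_i|d_i|\le2S^*+24\gamma_\ell.\tag{15}$$

Now apply Lemma 3.1 to the bet (6), for which $t_i=\gamma_Ld_i/(8R\gamma_\ell)$. Using $d_i^2\le R|d_i|$, (7) and (15), we obtain
$$S_\ell-S_{\ell-1}\le\frac{\gamma_L}{8\gamma_\ell}\,(2S^*+24\gamma_\ell)+\frac{8R\Gamma}{\gamma_LN}.$$
Sum up to an index at which $S^*$ is attained. Since $\sum_{\ell\le L}\gamma_L/\gamma_\ell\le2$,
$$S^*\le\frac{S^*}2+L\Big(3\gamma_L+\frac{8R\Gamma}{\gamma_LN}\Big).$$
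We have $L\le\Lambda$ and $\eta/2<\gamma_L\le\eta$. Also,
$$\frac{R\Gamma}N\le\frac{Ck^4\Lambda^3}{s^2N}=C\eta^2.$$
Therefore $S^*\le C\Lambda\eta$. By (14) at $\ell=L$,
$$\frac1N\sum_i\phi_i\le S^*+6\gamma_L\le C\Lambda\eta\le\frac{Ck^2\Lambda^{5/2}}{\sigma\sqrt N}.$$
This proves the proposition. ∎

## B Proofs of Theorem 2.1 and Corollary 4.1

*Proof of Theorem 2.1.* Let $\mathcal D=(x_i,y_i)_{i\le N}$ be the randomly ordered sample, and let $I$ be the position of the test point. By exchangeability, $\mathcal D$ is independent of the random permutation. Thus $I$ is uniform given $\mathcal D$, and $Y_{n+1}=y_I$.

Make a complete run on $\mathcal D$, using the bounding box of all $N$ responses. Let $\pi_1,\dots,\pi_N$ be the fractional binning of Proposition 3.2, and draw $Z$ from $\pi_I$. Then $Z\in K$. For bounded measurable $g$, (2) gives
$$\mathbb E\big[g(Z_j)(Y_{n+1,j}-Z_j)\mid\mathcal D\big]=\frac1N\sum_i\int g(z_j)(y_{ij}-z_j)\,\pi_i(dz)=0.$$
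Hence $Z$ satisfies (1).

Deleting a response changes the bounding box only if that response is the unique minimum or maximum in some coordinate. This happens for at most $2k$ positions. For every other value of $I$, Algorithm 1 agrees with the complete run, and $\widehat Z=p_I$. Losses and distances are at most one. Part (a) therefore follows from (3), and
$$\mathbb E\big[\|Z-\widehat Z\|_\infty\mid\mathcal D\big]\le\frac{Ck^2\Lambda^{5/2}}{\sigma(\mathbb P_{n+1})\sqrt N}+\frac{2k}N.$$
This proves (b) for large enough $C_0$.

The definition of the spread gives $\sigma(\mathbb P_{n+1})\ge(n/N)\,\sigma(\mathbb P_n)\ge\sigma(\mathbb P_n)/2$. The radius in (c) is thus at least $\varepsilon_n/(\alpha\,\sigma(\mathbb P_{n+1}))$. Part (c) follows from (b) and the conditional Markov inequality. ∎

*Proof of Corollary 4.1.* By John's theorem, there is a Euclidean norm on the span of $V$ in which $V$ contains the unit ball and lies in the ball of radius $\sqrt k$. Fix $y_0\in K$. The spread is an infimum of expectations of the functions $y\mapsto|\langle v,y-y_0\rangle-c|$ with $w(v)=1$ and $|c|\le1$. Each such $v$ has dual Euclidean norm at most one. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991) give
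$$\mathbb E\,|\sigma(\mathbb P_{n+1})-\sigma(P)|\le\frac{4(\sqrt k+1)}{\sqrt N}.$$
By Markov's inequality and Theorem 2.1(b),
$$\mathbb E\|Z-\widehat Z\|_\infty\le\frac{2\varepsilon_n}{\sigma(P)}+\frac{16\sqrt k}{\sigma(P)\sqrt N}.$$
By (8) and Theorem 2.1(a),
$$\mathbb E\|\widehat Z-\mu(X_{n+1})\|^2\le\mathbb E\|f(X)-\mu(X)\|^2+\frac{2k+3}N.$$
The triangle inequality and Jensen's inequality finish the proof. ∎

## C Proof of Theorem 2.2

We shrink $K$ until the responses have sufficient spread, in a way that rarely depends on the test response. The argument combines outlier removal (Dunagan and Vempala, 2004) with maximal-volume spanners (Awerbuch and Kleinberg, 2008).

Put
$$\Lambda'=\log(3kqN),\qquad\tau=\big\lceil N^{3/4}\sqrt{\Lambda'/k}\,\big\rceil,\qquad J=\lfloor k+k^2\log_2(kq)\rfloor+1.$$
We may assume $\varepsilon_n'<1$, since otherwise $\widehat Z=f(X_{n+1})$ and $Z=Y_{n+1}$ suffice. If the constant in $\varepsilon_n'$ is large enough, then
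$$\frac{(k+1)J\tau}N\le Ck^{5/2}\Lambda'^{\,3/2}N^{-1/4}\le\frac12.\tag{16}$$

**Peeling.** Given a multiset of $N$ or $N-1$ responses, repeat the following step. Let $d_t$ be the affine dimension of the remaining points. Among them, choose the vertices of a $d_t$-dimensional simplex of maximal volume, breaking ties lexicographically. Remove one copy of each vertex.

Let $a_t$ be $d_t!$ times this volume, with $a_t=1$ if $d_t=0$. The Gram determinant $a_t^2$ is a positive integer multiple of $q^{-2d_t}$. Together with Hadamard's inequality, this gives $q^{-k}\le a_t\le k^{k/2}$. The dimension never increases, and $a_t$ does not increase while the dimension is constant.

Divide the steps into blocks of length $\tau$. Call a block *stable* if the dimension is constant on it and $a_t$ falls by at most a factor of two. At most $k$ blocks contain a drop in dimension. For each positive dimension, at most $k\log_2(kq)$ other blocks are unstable. One of the first $J$ blocks is therefore stable. Stop at the end of the first stable block.

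Let $K^*$ consist of the points of $K$ that lie in the common affine hull of the simplices of this block and have all barycentric coordinates in $[-2,2]$ with respect to each of them. This set is compact and convex. Barycentric coordinates are ratios of signed volumes, so $K^*$ contains every point that was present at the start of the block.

Now consider the peeling of the full sample. Deleting a point that is never removed leaves every step unchanged. Hence, for all but at most $(k+1)J\tau$ indices, the response lies in $K^*$ and its deletion does not change $K^*$. In particular, the number $N^*$ of responses in $K^*$ is at least $N/2$.

**Parameters of $K^*$.** Let $z,z'\in K^*$, and let $S$ be the vertex set of a simplex in the stable block. Expanding in barycentric coordinates gives, for all $v$ and $c$,
$$\langle v,z-z'\rangle\le4\sum_{y\in S}|\langle v,y\rangle-c|.$$
The $\tau$ simplices use distinct sample points. The responses in $K^*$ therefore have spread at least $\tau/(4N)$ relative to $K^*$.

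If $K^*$ is a single point, we predict that point on it. Otherwise, standardize $K^*$. This leaves the spread unchanged and does not decrease $\|\cdot\|_\infty$-distances. It turns the loss into another weighted squared loss whose weights sum to at most one.

The responses in $K^*$ affinely span it. Before rescaling, its projection onto any two retained coordinates therefore contains a grid triangle of area at least $1/(2q^2)$. This triangle has a chord of length at least $q^{-2}$ parallel to each axis. Hence the standardized set has $\theta\ge q^{-2}$.

**The predictions.** Replace $f$ by its $\|\cdot\|$-projection onto $K^*$, which does not increase the loss for responses in $K^*$. If $Y_{n+1}\notin K^*$, set $Z=Y_{n+1}$. Otherwise, let $Z$ be the prediction of Theorem 2.1 for the subsample in $K^*$. This subsample is exchangeable given $\mathbb P_{n+1}$ and its set of indices. Thus $Z$ satisfies (1).

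To obtain $\widehat Z$, compute $K^*$ from the calibration responses alone, and run Algorithm 1 on the calibration points in that set. Except on an event whose probability is bounded by (16), the two versions of $K^*$ agree and contain $Y_{n+1}$. Theorem 2.1(b) gives
$$\mathbb E\|Z-\widehat Z\|_\infty\le\frac{(k+1)J\tau}N+\frac{Ck^2\Lambda'^{\,5/2}\sqrt N}{\tau}\le Ck^{5/2}\Lambda'^{\,2}N^{-1/4}.$$
By Theorem 2.1(a), the excess risk is at most $(k+1)J\tau/N+2(2k+3)/N$, which obeys the same bound. The coverage statement follows from Markov's inequality. ∎

## D Proofs of the results in Section 5

*Proof of Theorem 5.1.* Write $z_i=G(\mathbb P_{n+1},X_i)$ and $\mu_i=\mu(X_i)$. Fix $i$, and let $D_j=\{l:z_{lj}=z_{ij}\}$. By (2), $z_{ij}$ is the average of the $j$th response over $D_j$. Coherence therefore requires
$$\sum_{j=1}^d\Big(\frac1{|D_j|}\sum_{l\in D_j}Y_{lj}-\frac1{|D_{d+1}|}\sum_{l\in D_{d+1}}Y_{lj}\Big)=0.$$
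Unless $D_1=\dots=D_{d+1}$, this is a nontrivial linear equation in $Nd$ variables that have a joint density. There are finitely many such equations, so almost surely none of them holds. All coordinates then use the same partition.

Let $\|\cdot\|_\circ$ be the root mean square of the first $d$ coordinates, and put
$$\Delta_i=\min\Big\{\|Y_i-\mu_i\|_\circ,\ \min_{l\ne i}\|\mu_l-\mu_i\|_\circ\Big\}.$$
On a singleton bin, $z_i=Y_i$. On a larger bin, arrange the indices in a cycle and apply the triangle inequality to consecutive pairs. Summing over the bins gives
$$\sum_i\|z_i-\mu_i\|_\circ\ge\frac12\sum_i\Delta_i.$$

A $\|\cdot\|_\circ$-ball of radius $t$ in $\mathbb R^d$ has volume at most $(\sqrt{2\pi e}\,t)^d$. Given $X_i$, the first $d$ coordinates of $Y_i$, and those of each $\mu_l$ with $l\ne i$, have density at most $2^d$. Hence $\mathbb P(\Delta_i\le t)\le N(9t)^d$. Taking $t=N^{-1/d}/18$ yields $\mathbb E\Delta_i\ge N^{-1/d}/36$. Exchangeability and $\|v\|\ge\sqrt{2/3}\,\|v\|_\circ$ complete the proof. ∎

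*Proof of Theorem 5.2.* Given $\mathbb P_{n+1}$, the data are a uniformly random ordering of a fixed multiset. This law is exchangeable, so $Z$ is calibrated conditionally on $\mathbb P_{n+1}$.

(a) Conditional calibration implies
$$\mathbb E[Z-\mu(X_{n+1})\mid\mathbb P_{n+1}]=\frac1N\sum_{i=1}^N\big(Y_i-\mu(X_i)\big).$$
The claim follows from Jensen's inequality, the central limit theorem and Fatou's lemma.

(b) Put $m=k/2$. Let $X$ be uniform on $\{1,\dots,m\}$, and let $U$ be an independent fair bit. Let $\chi_2,\dots,\chi_m$ be the nonconstant rows of a Hadamard matrix whose first row is constant. The response has the $k$ coordinates
$$U,\qquad\frac{U+2\cdot\mathbf 1\{X=x\}}3\quad(1\le x\le m),\qquad\frac{1+\chi_l(X)}2\quad(2\le l\le m).$$
Let $K$ be the convex hull of its possible values.

A point $Z\in K$ is determined by a predicted mean $u$ for $U$ and a predicted distribution $\lambda$ for $X$. The conditional mean $\mu(x)$ corresponds to $u=1/2$ and $\lambda=\delta_x$. The entries of $\lambda-\delta_x$ sum to zero, and the Hadamard rows are orthogonal. Therefore
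$$\|Z-\mu(x)\|^2\ge\frac{(u-1/2)^2}{18}+\frac{(1-\lambda_x)^2}8.\tag{17}$$

If $n\le k/4$, then with probability at least $1/4$ we have $U_{n+1}=0$ and the value $x=X_{n+1}$ does not occur in the calibration sample. On this event, the coordinate indexed by $x$ is at most $2/3$ for all $N$ responses. A conditionally calibrated prediction cannot exceed the sample maximum, so $u+2\lambda_x\le2$. Equivalently,
$$(1/2-u)+2(1-\lambda_x)\ge1/2.$$
By (17) and the Cauchy–Schwarz inequality, $\|Z-\mu(x)\|^2\ge1/200$ on this event. Hence $\mathrm{err}(Z)\ge1/(4\sqrt{200})>1/60$. ∎
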